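\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Expect}{\mathsf{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\CADD}{CADD}
\DeclareMathOperator{\WADD}{WADD}

\begin{document}

\title{Second-Order Minimax Delay for Detecting Changes in Periodic Processes with a Typical Real Period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quickest change detection is studied for independent observations whose known pre- and post-change laws are periodic in continuous time, with a period that is an irrational multiple of the sampling interval. The log-likelihood ratio is assumed to have an exponential moment and a law that is piecewise Lipschitz in the phase. Let $\beta$ be the mean time to false alarm and $I$ the average Kullback--Leibler divergence. We prove that the minimax delay, in the sense of Lorden or of Pollak, is
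$I^{-1}[\log\beta+(\kappa+o(1))\log\log\beta\,\log\log\log\beta]$,
where $o(1)$ tends to zero in measure over the period. The constant $\kappa$ is explicit, and is positive exactly when the divergence has a jump as a function of the phase. For a cycle made of two batches with divergences $k_1$ and $k_2$, it equals $|k_1-k_2|/\pi^2$, whatever the batch lengths. For every irrational period that is not a Liouville number, a CUSUM with a phase-dependent restart level is optimal up to an additive constant. In Gaussian models we give a condition under which no sequence of thresholds on the ordinary CUSUM statistic achieves this. As a consequence, periodic thresholds on that statistic are not minimax in general, even for integer periods.
\end{abstract}

\section{Introduction}
Many monitoring tasks require an alarm soon after the law of a data stream changes, with false alarms kept rare \cite{tnb}. When the normal behavior of the stream is cyclic, a natural model is the independent and periodically identically distributed (i.p.i.d.) process of Banerjee, Gurram and Whipps \cite{bgw,bgwbayes}. They showed that the minimax delay for this model is $(1+o(1))\log\beta/I$, and that it is attained by their Periodic-CUSUM algorithm. They asked whether that algorithm is exactly optimal, and conjectured that exact optimality is achieved with periodic thresholds.

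In the i.p.i.d. model a cycle lasts a whole number of samples. This holds when one clock drives both the phenomenon and the sensor. Often the two clocks are unrelated:
\begin{enumerate}
\item Medicine: a heartbeat is not synchronized with the sampler of an electrocardiograph.
\item Machinery: a shaft turns at a speed that has no relation to the sampling rate of a vibration sensor.
\item Environmental monitoring: tides are governed mainly by the moon, while gauges are read by civil time.
\end{enumerate}
We keep the assumption of a constant, known period, but allow it to be a real number. The first-order theory is unaffected. We show that the next term is very different.

Earlier minimax results on the size of the delay are mostly of two kinds. For i.i.d. data with known laws, CUSUM is exactly optimal for Lorden's criterion \cite{mous}, and the minimax delay is $\log\beta/I+O(1)$ \cite{pollak,tnb}. Unbounded corrections, of order $\log\log\beta$, are familiar as the cost of an unknown parameter \cite{tnb}. For nonstationary data, including periodic data, the results are mainly of first order \cite{lai,bgw,oley,hou,liang}. There is also non-asymptotic work on finite-horizon weighted criteria \cite{han} and on Pollak's problem \cite{tajer}. We are not aware of an earlier second-order result for the present model.

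Our main result, Theorem~\ref{thm:main}, gives the second-order term for a typical period, with its exact constant. If the divergence has a jump, as in the batch model fitted to data in \cite{bgw}, this term has order $\log\log\beta\,\log\log\log\beta$. It is thus asymptotically larger than the cost of an unknown parameter, although nothing is unknown here. Its source is that some starting phases are followed by fewer informative samples than others, and the continued fraction of the period governs the deficit. The proof rests on Theorem~\ref{thm:red}, which reduces the minimax problem, with bounded error, to an integral over the starting phase. Theorem~\ref{thm:thr} and Corollary~\ref{cor:ipid} then disprove the conjecture of \cite{bgw}, read as a statement about thresholds on the Periodic-CUSUM statistic.

Several ideas are borrowed. Building a detector from one-sided tests is due to Lorden \cite{lorden}, and our lower bound uses the change of measure behind the Shiryaev--Roberts statistic \cite{pollak}. Moustakides equalized performance over change points, for Shewhart tests with non-identically distributed data, in \cite{shew}. The normalization in Theorem~\ref{thm:main} is that of Khintchine's weak law for partial quotients \cite{khin} and of Kesten's theorem on the discrepancy of a random rotation \cite{kesten}. Lemma~\ref{lem:ost} is a form of Ostrowski's summation method \cite{ost}. Borda \cite{borda} found that the constant in a related limit law for rotations does not depend on the test interval, which parallels our two-batch formula.

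\section{Model and Problem Formulation}

\subsection{Statistical Model}
Let $\TT=\mathbb{R}/\ZZ$ be the set of phases, and let $\|x\|$ be the distance from $x$ to $\ZZ$. The period is $1/\alpha$ sampling intervals, with $\alpha\in(0,1)$. Sample $n$ has phase $x_n=x_0+n\alpha$, where $x_0$ and $\alpha$ are known. A rational $\alpha$ gives an i.p.i.d. process. We call $\alpha$ \emph{Diophantine} if $\|q\alpha\|\ge cq^{-C}$ for some $c,C>0$ and all integers $q\ge1$. These are the irrational numbers that are not Liouville numbers, and they have full measure.

Each phase $x$ has two mutually absolutely continuous densities $f_x$ and $g_x$. Let $\mathcal{L}_x$ be the law of $\log(g_x/f_x)(X)$ for $X\sim g_x$, and put
\[
k(x)=D(g_x\,\|\,f_x),\qquad I=\int_\TT k(x)\,dx .
\]
The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $I>0$, and $\sup_x\int e^{u_0|z|}\mathcal{L}_x(dz)<\infty$ for some $u_0>0$.
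\item[(A2)] Distinct points $\gamma_1,\dots,\gamma_r$ cut $\TT$ into arcs, closed on the left, on each of which $x\mapsto\mathcal{L}_x$ is Lipschitz in the Wasserstein-1 distance.
\end{itemize}
Then $k$ is Lipschitz on each arc. Its jumps are $\delta_j=k(\gamma_j)-k(\gamma_j-)$.

Two cases correspond to models in \cite{bgw}. In the \emph{batch model}, $(f_x,g_x)$ is constant on each arc. In the \emph{Gaussian model}, $f_x$ and $g_x$ are normal with unit variance, and the difference of their means is Lipschitz on each arc.

\subsection{Change Point Model}
Under $\Prob_\nu$ the observations are independent, with $X_n\sim f_{x_n}$ for $n<\nu$ and $X_n\sim g_{x_n}$ for $n\ge\nu$. Under $\Prob_\infty$ no change occurs. Write
\[
Z_n=\log\frac{g_{x_n}(X_n)}{f_{x_n}(X_n)},\qquad \Lambda_{\nu,n}=\sum_{j=\nu}^nZ_j .
\]

\subsection{Problem Formulation}
The delays of a stopping time $\tau$ in the sense of Pollak and of Lorden are
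\[
\CADD(\tau)=\sup_{\nu}\Expect_\nu[\tau-\nu+1\mid\tau\ge\nu],\qquad
\WADD(\tau)=\sup_\nu\esssup\Expect_\nu[(\tau-\nu+1)^+\mid X_1,\dots,X_{\nu-1}].
\]
The first supremum is over $\nu$ with $\Prob_\infty(\tau\ge\nu)>0$. Let $D_P(\beta)\le D_L(\beta)$ be the infima of these two quantities over all $\tau$ with $\Expect_\infty\tau\ge\beta$.

The Periodic-CUSUM statistic is $W_n=W_{n-1}^++Z_n$, with $W_0=0$. The rule $\tau_c=\inf\{n\ge1:W_n\ge\log\beta\}$ satisfies $\Expect_\infty\tau_c\ge\beta$ \cite{lai,bgw}.

\section{Change Detection with a Phase-Dependent Restart Level}
We give each starting phase the highest threshold that it can reach in mean time $d$. Under $\Prob^x$, let $\Lambda_n$ be a sum of $n$ independent increments with laws $\mathcal{L}_{x+\alpha},\dots,\mathcal{L}_{x+n\alpha}$. Define
\[
\sigma(b)=\inf\{n\ge0:\Lambda_n\ge b\},\qquad m(x,b)=\Expect^x\sigma(b),
\]
\begin{equation}\label{eq:def}
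b_d(x)=\sup\{b\ge0:m(x,b)\le d\},\qquad H(d)=\int_\TT e^{-b_d(x)}dx,\qquad
d_\beta=\min\{d\in\mathbb{N}:H(d)\le1/\beta\}.
\end{equation}
With $b_\nu=b_d(x_{\nu-1})$, the algorithm is
\begin{equation}\label{eq:alg}
U_0=-\infty,\qquad U_n=\max\{U_{n-1},-b_n\}+Z_n,\qquad \tau_d^*=\inf\{n\ge1:U_n\ge0\}.
\end{equation}
By induction, $U_n=\max_{\nu\le n}(\Lambda_{\nu,n}-b_\nu)$. This is a CUSUM with a fixed alarm level and a restart level that depends on the phase.

\begin{theorem}\label{thm:red}
Let $\alpha$ be Diophantine. As $\beta\to\infty$,
\[
D_P(\beta)=d_\beta+O(1),\qquad D_L(\beta)=d_\beta+O(1).
\]
There is a constant $t$ such that, for large $\beta$ and $d=d_\beta+t$, we have $\Expect_\infty\tau^*_d\ge\beta$ and $\WADD(\tau_d^*)\le d_\beta+O(1)$.
\end{theorem}
\begin{proof}See the appendix.\end{proof}

\section{Change Detection with a Typical Period}
Let $B_1(y)=\{y\}-\frac12$ and $B_2(y)=\{y\}^2-\{y\}+\frac16$, where $\{y\}$ is the fractional part. For $s\in\TT^r$ and $y\in\TT$, put
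\[
G_s(y)=\frac12\sum_{j=1}^r\delta_jB_2(y-s_j).
\]
Let $\gamma=(\gamma_1,\dots,\gamma_r)$, and let $\rho_n$ be the uniform probability on the closed subgroup of $\TT^r$ generated by $n\gamma$. With $\mu$ the M\"obius function, set
\[
\rho=\frac{\pi^2}{6}\sum_{n\ge1}\frac{\mu(n)}{n^2}\rho_n .
\]
This is a probability measure; see \eqref{eq:rho}. It is Lebesgue measure when $1,\gamma_1,\dots,\gamma_r$ are rationally independent. Define
\begin{equation}\label{eq:kappa}
\kappa=\frac6{\pi^2}\int\left[\frac{\max G_s-\min G_s}{2}+\int_0^1\max_y\big(G_s(y+u)-G_s(y)\big)\,du\right]\rho(ds).
\end{equation}

\begin{theorem}\label{thm:main}
Fix $(f_x,g_x)_{x\in\TT}$ and $x_0$. Let $D(\beta)$ be any of $D_P(\beta)$, $D_L(\beta)$, $\CADD(\tau_c)$ and $\WADD(\tau_c)$. As $\beta\to\infty$,
\begin{equation}\label{eq:main}
\frac{I\,D(\beta)-\log\beta}{\log\log\beta\;\log\log\log\beta}\longrightarrow\kappa
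\end{equation}
in Lebesgue measure over $\alpha\in(0,1)$. Moreover:
\begin{enumerate}
\item $\kappa>0$ if and only if $k$ is discontinuous.
\item If $k$ has exactly two jumps, of sizes $\delta$ and $-\delta$, then $\kappa=|\delta|/\pi^2$, wherever they are located.
\item If $k$ has exactly one jump, of size $\delta$, then $\kappa=7|\delta|/(8\pi^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}See the appendix.\end{proof}

Convergence in measure means that, for each tolerance, the set of $\alpha$ at which the ratio misses $\kappa$ by more than that tolerance has outer measure tending to zero. It implies convergence almost everywhere along a sequence of $\beta$. So if $k$ has a jump, the classical formula $\log\beta/I+O(1)$ is false for almost every period.

The two terms in \eqref{eq:kappa} have different origins. The alarm time fluctuates by about $\sqrt{\log\beta}$ samples. Beats between the period and the sampling clock that are faster than this average out at the alarm time and matter only at the change point. They give the first term. Slower beats matter at both ends and give the second.

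\section{Change Detection with Time-Varying Thresholds}
Theorem~\ref{thm:main} shows that the Periodic-CUSUM attains the second-order term for a typical period. We now ask whether better thresholds can make it optimal up to a constant. A \emph{threshold rule} is a rule $\inf\{n\ge1:W_n\ge A_n\}$ with an arbitrary deterministic sequence $A_n\in[-\infty,\infty]$. Let $D_{\rm thr}(\beta)$ be the infimum of $\CADD(\tau)$ over threshold rules with $\Expect_\infty\tau\ge\beta$. It also bounds their Lorden delay from below.

\begin{theorem}\label{thm:thr}
Consider the Gaussian model with $\alpha$ Diophantine. Suppose that no measurable $\psi:\TT\to\mathbb{R}$ satisfies
\begin{equation}\label{eq:cob}
k(x)-I=\psi(x)-\psi(x-\alpha)\quad\text{for almost every }x .
\end{equation}
Then $D_{\rm thr}(\beta)-D_L(\beta)\to\infty$.

For two Gaussian batches of lengths $\lambda$ and $1-\lambda$ with different divergences, this gives a dichotomy. If $\lambda\notin\alpha\ZZ+\ZZ$, then $D_{\rm thr}(\beta)-D_L(\beta)\to\infty$. If $\lambda\in\alpha\ZZ+\ZZ$, then $D_P(\beta)$, $D_L(\beta)$ and $\WADD(\tau_c)$ all equal $\log\beta/I+O(1)$.
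\end{theorem}
\begin{proof}See the appendix.\end{proof}

The failure carries over to the original i.p.i.d. model.

\begin{corollary}\label{cor:ipid}
Fix two pairs $(f,g)$ of unit-variance normal densities whose divergences are positive and different. For every $M$ there are an i.p.i.d. model that uses only these two pairs, and a value of $\beta$, such that $D_{\rm thr}(\beta)\ge D_L(\beta)+M$.
\end{corollary}
\begin{proof}See the appendix.\end{proof}

\section{Examples}
The simulations in \cite{bgw} use the pre-change law $\mathcal{N}(0,1)$ and the post-change laws $\mathcal{N}(1,1)$ and $\mathcal{N}(0.5,1)$. Let each occupy half of the cycle. Then $I=5/16$ and $|\delta|=3/8$, so, in measure over the period,
\[
D(\beta)=\frac{16}{5}\log\beta+\Big(\frac{6}{5\pi^2}+o(1)\Big)\log\log\beta\,\log\log\log\beta .
\]
Since $\frac12\notin\alpha\ZZ+\ZZ$, threshold rules lose an unbounded amount for every Diophantine $\alpha$.

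For count data, \cite{bgw} uses Poisson batches whose rates triple at the change. With two batches of rates $r_1,r_2$ and time-averaged rate $\bar r$, the divergences are $(3\log3-2)r_1$ and $(3\log 3-2)r_2$. The second-order coefficient of the delay is then $\kappa/I=|r_1-r_2|/(\pi^2\bar r)$. The normalization in \eqref{eq:main} grows very slowly, and we make no claim about the accuracy of these expansions at moderate $\beta$.

\section{Conclusions}
For a typical real period, the minimax delay has a second-order term that is determined by the jumps of the information profile. For Diophantine periods, optimality up to a constant is obtained by adapting the restart level to the phase, and adapting the alarm threshold alone can fail. We have not identified an exactly optimal rule or treated Liouville periods. The second-order term for an individual period, such as the golden ratio, is also left open.

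\appendix

Below, $c$ and $C$ are positive constants that depend on the model and on $\alpha$, but not on $x,b,d,\nu$ or $\beta$. A bound that contains $C_\eta$ holds for every $\eta>0$. We take $\alpha$ Diophantine and $d$ large. Put
\[
\Psi_n(x)=\sum_{j=1}^n\big(k(x+j\alpha)-I\big).
\]
Since $k$ is Riemann integrable, $\sup_x|\Psi_n(x)|=o(n)$. For a stopping time $\varsigma$ with finite mean, Wald's identity reads
\begin{equation}\label{eq:wald}
\Expect^x\Lambda_\varsigma=I\,\Expect^x\varsigma+\Expect^x\Psi_\varsigma(x).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:red}}

\begin{lemma}\label{lem:pass}
\begin{itemize}
\item[(a)] $\Expect^xe^{-\Lambda_n/2}\le Ce^{-cn}$, and the variance of $\Lambda_n$ lies between $cn-C$ and $Cn$.
\item[(b)] For $0\le b\le b'$ we have $\Expect^x\Lambda_{\sigma(b)}\le b+C$ and
\begin{equation}\label{eq:incr}
\big|I\,[m(x,b')-m(x,b)]-(b'-b)\big|\le\eta(b'-b)+C_\eta .
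\end{equation}
\item[(c)] Let $\varsigma$ be a finite stopping time of a filtration to which $\Lambda$ is adapted, with each increment independent of the past. Then $m(x,b)\le\Expect^x\varsigma+C+C\,\Expect^x(b-\Lambda_\varsigma)^+$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $Z\sim\mathcal{L}_x$. Since $\Expect e^{-Z}=1$, the variable $Z$ is not constant when $k(x)>0$. By (A1) and (A2), its mean and variance are continuous inside each arc. So both are bounded below on some small arc. There $\Prob(Z\ge c)\ge c$, and hence $\Expect e^{-Z/2}=1-\frac12\Expect(1-e^{-Z/2})^2\le1-c$. At all other phases this expectation is at most $1$. Any $n$ consecutive phases visit the small arc at least $cn-C$ times.

(b) By (a), $\sigma(b)$ has finite mean. By (a) and the Markov property, the expected number of visits of $\Lambda$ to any unit interval is at most $C$. Splitting according to the position before the crossing bounds the mean overshoot by $C\sum_{j\ge0}\sup_x\int(z-j)^+\mathcal{L}_x(dz)\le C$. Now \eqref{eq:wald} gives \eqref{eq:incr} for $b=0$. The general case follows by restarting at $\sigma(b)$.

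(c) Restart at $\varsigma$ and use $m(\cdot,y)\le C+Cy^+$.
\end{proof}

By \eqref{eq:incr}, for $t\ge0$,
\begin{equation}\label{eq:bd}
m(x,b_d(x))=d+O(1),\qquad |b_d(x)-Id|\le\eta d+C_\eta,\qquad ct-C\le b_{d+t}(x)-b_d(x)\le Ct+C .
\end{equation}
In particular, $Id_\beta\sim\log\beta$ and $c\le\beta H(d_\beta)\le1$.

\begin{lemma}\label{lem:reg}
\begin{itemize}
\item[(a)] $|b_d(x+n\alpha)-b_d(x)|\le\eta n+C_\eta$ for all $n\ge0$.
\item[(b)] $|b_d(x)-b_d(y)|\le C$ whenever $\|x-y\|<\Delta_d:=\min_{1\le n\le d}\|n\alpha\|$.
\item[(c)] For every stopping time $\tau$, with $b_\nu=b_d(x_{\nu-1})$,
\[
cH(d)\,(\Expect_\infty\tau-d^C)\le\sum_{\nu\ge1}e^{-b_\nu}\Prob_\infty(\tau\ge\nu)\le CH(d)\,(\Expect_\infty\tau+d^C).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) By (A1), there is $c_1>0$ such that $\Prob^x(\sigma(b)\le n)\le e^{-cb}$ for $n\le c_1b$. For such $n$, the Markov property and the Cauchy--Schwarz inequality give
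\begin{equation}\label{eq:markov}
m(x,b)=n+\Expect^xm(x+n\alpha,b-\Lambda_n)+O(e^{-cb}).
\end{equation}
Apply \eqref{eq:incr} inside the expectation, and use $\Expect^x\Lambda_n=In+o(n)$ and $\Expect^x|\Lambda_n|\le Cn$. This gives $|m(x+n\alpha,b)-m(x,b)|\le\eta n+C_\eta$. Take $b=b_d(x)$ and use \eqref{eq:incr} again. For $n>c_1b_d(x)$, the claim follows from the middle bound in \eqref{eq:bd}.

(b) Couple the increments $\xi_j$ and $\xi_j'$ of the walks started at $x$ and $y$ optimally, and independently over $j$. Then $\Expect|\xi_j-\xi'_j|\le C\|x-y\|\le C/d$, unless a breakpoint lies between $x+j\alpha$ and $y+j\alpha$. In that case it is at most $C$. For a given breakpoint, the exceptional indices are more than $d$ apart. With $\varsigma$ the passage time of the first walk over $b_d(x)$, we get $\Expect\sum_{j\le\varsigma}|\xi_j-\xi'_j|\le C$. Lemma~\ref{lem:pass}(c), applied to the second walk, gives $m(y,b_d(x))\le d+C$. Hence $b_d(y)\ge b_d(x)-C$. Now exchange $x$ and $y$.

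(c) Since $\alpha$ is Diophantine, it has a convergent $p/q$ with $4/\Delta_d\le q\le d^C$. Any $q$ consecutive phases lie within $1/q$ of $q$ equally spaced points. By (b), any $q$ consecutive terms $e^{-b_\nu}$ therefore have a sum between $cqH(d)$ and $CqH(d)$. Apply this to $\Expect_\infty\sum_{\nu\le\tau}e^{-b_\nu}$.
\end{proof}

The next lemma bounds from below the evidence that any rule collects before it stops. Write $\bar\Prob_\nu=\Prob_\nu(\,\cdot\mid\tau\ge\nu)$ and $S_\nu=\Prob_\infty(\tau\ge\nu)$.

\begin{lemma}\label{lem:mix}
Let $\tau$ be a bounded stopping time, and let $(b_\nu)$ be any sequence with $|b_\nu-b_j|\le\eta|\nu-j|+C_\eta$. Put $A=\sum_\nu e^{-b_\nu}S_\nu$ and $w_\nu=e^{-b_\nu}S_\nu/A$. Then, for $z\ge0$,
\[
\sum_\nu w_\nu\,\bar\Prob_\nu\big(\Lambda_{\nu,\tau}\le b_\nu+\log A-z\big)\le Ce^{-z/4},
\]
where $C$ depends on the sequence only through the constants $C_\eta$.
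\end{lemma}
\begin{proof}
Let $R_n=\sum_{j\le n}e^{\Lambda_{j,n}-b_j}$. On the data up to $\tau$, the mixture $\sum_\nu w_\nu\bar\Prob_\nu$ has density $R_\tau/A$ with respect to $\Prob_\infty$. So it gives the event $\{R_\tau\le Ae^{-z/2}\}$ probability at most $e^{-z/2}$.

Let $V_\nu=R_\tau e^{b_\nu-\Lambda_{\nu,\tau}}$. On $\{\tau\ge\nu\}$,
\[
\sqrt{V_\nu}\le\sum_{j<\nu}e^{(b_\nu-b_j+\Lambda_{j,\nu-1})/2}+\sum_{j\ge\nu}e^{(b_\nu-b_j-\Lambda_{\nu,j-1})/2}.
\]
For $j\ge\nu$, Lemma~\ref{lem:pass}(a) gives $\Expect_\nu[e^{-\Lambda_{\nu,j-1}/2};\tau\ge\nu]\le Ce^{-c(j-\nu)}S_\nu$. For $j<\nu$, enlarge the event to $\{\tau\ge j\}$ and note that $\Expect_\infty e^{Z_n/2}=\Expect_1e^{-Z_n/2}$. This gives $\Expect_\nu[e^{\Lambda_{j,\nu-1}/2};\tau\ge\nu]\le Ce^{-c(\nu-j)}S_j$. Therefore
\[
\sum_\nu w_\nu\bar\Expect_\nu\sqrt{V_\nu}\le\frac CA\sum_{j,\nu}e^{-(b_j+b_\nu)/2}e^{-c|j-\nu|}S_{\min(j,\nu)}\le C .
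\]
So $V_\nu>e^{z/2}$ has mixture probability at most $Ce^{-z/4}$. The event in the lemma implies $R_\tau\le Ae^{-z/2}$ or $V_\nu>e^{z/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Let $\Expect_\infty\tau\ge\beta$. Truncation at a fixed time does not increase $\CADD$, so we may take $\tau$ bounded with $\Expect_\infty\tau\ge\beta/2$. Let $d=d_\beta-t$ and $b_\nu=b_d(x_{\nu-1})$. If $t$ is a large enough constant, \eqref{eq:bd} and Lemma~\ref{lem:reg}(c) give $A\ge1$. Lemma~\ref{lem:mix} then gives $\sum_\nu w_\nu\bar\Expect_\nu(b_\nu-\Lambda_{\nu,\tau})^+\le C$. By Lemma~\ref{lem:pass}(c),
\[
\CADD(\tau)\ge\sum_\nu w_\nu\bar\Expect_\nu(\tau-\nu+1)\ge\sum_\nu w_\nu\, m(x_{\nu-1},b_\nu)-C\ge d_\beta-C .
\]

Now let $d=d_\beta+t$ and $\tau=\tau_d^*$. Whatever the data before $\nu$, this rule has stopped by the time $\Lambda_{\nu,n}$ reaches $b_\nu$. Hence $\WADD(\tau)\le\sup_xm(x,b_d(x))\le d+C$. For the false alarm bound we may assume that $\tau$ is $\Prob_\infty$-almost surely finite. The process $R_n-\sum_{\nu\le n}e^{-b_\nu}$ is a $\Prob_\infty$-martingale, and $R_\tau\ge1$. Optional stopping, Fatou's lemma and Lemma~\ref{lem:reg}(c) give $1\le CH(d)(\Expect_\infty\tau+d^C)$. For a large enough constant $t$, this implies $\Expect_\infty\tau\ge\beta$.
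\end{proof}

Taking $\varsigma=\sigma(b_d(x))$ in \eqref{eq:wald} shows that $Id-b_d(x)=-\Expect^x\Psi_\varsigma(x)+O(1)$. Since $c\le\beta H(d_\beta)\le1$, we obtain, for $d=d_\beta$,
\begin{equation}\label{eq:free}
Id_\beta=\log\beta+\log\int_\TT\exp\big(-\Expect^x\Psi_{\sigma(b_d(x))}(x)\big)\,dx+O(1).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
Let $a_i$ be the partial quotients of $\alpha$ and $p_i/q_i$ its convergents, with $q_0=1$. Put
\[
\theta_i=q_i\alpha-p_i,\qquad\eps_i=q_i\theta_i,\qquad\Omega(n)=\sum_{i:\,q_i\le n}\frac1{|\eps_i|}.
\]
We use the following standard facts \cite{khinbook}:
\[
q_{i+2}\ge2q_i,\qquad\frac1{2q_{i+1}}<|\theta_i|<\frac1{q_{i+1}},\qquad a_{i+1}|\eps_i|<1,\qquad\sum_{j>i}a_{j+1}|\theta_j|\le2|\theta_i| .
\]
We also use Legendre's theorem that a reduced fraction $p/q$ with $q|q\alpha-p|<\frac12$ is a convergent. The greedy algorithm writes each $n$ as $\sum_in_iq_i$, with $0\le n_i\le a_{i+1}$ and $n^{(i)}:=\sum_{j<i}n_jq_j<q_i$.

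Let $\mathrm{V}(u)$ denote the total variation of a function $u$. If $u$ has mean zero on $\TT$, the Denjoy--Koksma inequality \cite{herman} states that $|\sum_{j=1}^{q_i}u(x+j\alpha)|\le\mathrm{V}(u)$. Hence
\begin{equation}\label{eq:dk}
\Big|\sum_{j=1}^nu(x+j\alpha)\Big|\le\mathrm{V}(u)\,\Omega(n).
\end{equation}

\begin{lemma}\label{lem:ost}
For $M\ge2$, $0\le n\le M$ and all $x$, with an absolute implied constant,
\[
\sum_{j=1}^nB_1(x+j\alpha)=\sum_{i:\,q_i\le M}\frac{B_2(q_ix+n\theta_i)-B_2(q_ix)}{2\eps_i}+O(\log M).
\]
\end{lemma}
\begin{proof}
Fix $i$. We have $\sum_{j=1}^{q_i}B_1(y+jp_i/q_i)=B_1(q_iy)$. Replacing $p_i/q_i$ by $\alpha$ moves each point by at most $|\theta_i|<1/q_i$. This changes the sum by $O(|\eps_i|)$ if $\|q_iy\|>|\eps_i|$, and by $O(1)$ otherwise.

Apply this to $n_i$ consecutive blocks of length $q_i$. From one block to the next, $q_iy$ advances by $\eps_i$. Since $n_i|\eps_i|<1$, only $O(1)$ blocks are of the second kind. Comparing a Riemann sum with its integral, and using $B_2'=2B_1$, we get
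\[
\sum_{j=1}^{n_iq_i}B_1(y+j\alpha)=\sum_{t<n_i}B_1(q_iy+t\eps_i)+O(1)=\frac{B_2(q_iy+n_i\eps_i)-B_2(q_iy)}{2\eps_i}+O(1).
\]
Take $y=x+n^{(i)}\alpha$. Modulo $1$, the two arguments of $B_2$ are $q_ix+n^{(i+1)}\theta_i$ and $q_ix+n^{(i)}\theta_i$. Here $|n^{(i)}\theta_i|\le|\eps_i|$. Also $(n-n^{(i+1)})\theta_i$ is congruent to $q_i\sum_{j>i}n_j\theta_j$, which has size at most $2|\eps_i|$. As $B_2$ is Lipschitz, the arguments may be replaced by $q_ix+n\theta_i$ and $q_ix$ at a cost of $O(1)$. Sum over the $O(\log M)$ indices $i$.
\end{proof}

Let $\varphi$ be Euler's function and let $u$ be continuous on $\TT^r$. Use the identity $\varphi(q)/q=\sum_{n\mid q}\mu(n)/n$, the equidistribution of the multiples of $n\gamma$ with respect to $\rho_n$, and dominated convergence. They give
\begin{equation}\label{eq:rho}
\frac1{\log Q}\sum_{q\le Q}\frac{\varphi(q)}{q^2}u(q\gamma)=\sum_{n}\frac{\mu(n)}{n^2}\,\frac1{\log Q}\sum_{j\le Q/n}\frac{u(jn\gamma)}{j}\longrightarrow\frac6{\pi^2}\int u\,d\rho .
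\end{equation}
In particular, $\rho$ is a probability measure. The next lemma is a weighted form of Khintchine's weak law.

\begin{lemma}\label{lem:lln}
Let $0\le t_0<t_1$, and let $\Xi$ be continuous on $\{\pm1\}\times\TT^r\times\TT$. Suppose that $t_1<1$ or that $\Xi$ does not depend on its last argument. Put $\ell=\log N$. As the integer $N$ tends to infinity,
\[
\frac1{\ell\log\ell}\sum_{i:\,N^{t_0}<q_i\le N^{t_1}}\frac{\Xi(\sgn\eps_i,\,q_i\gamma,\,N\theta_i)}{|\eps_i|}\longrightarrow\frac{12}{\pi^2}(t_1-t_0)\,\overline\Xi
\]
in measure over $\alpha$. Here $\overline\Xi$ is the mean of $\Xi$ under the product of the uniform law on signs, $\rho$, and Lebesgue measure.
\end{lemma}
\begin{proof}
Constants in this proof do not depend on $\alpha$. Write $e(y)=e^{2\pi\sqrt{-1}\,y}$. It suffices to treat
\[
\Xi(\epsilon,s,u)=\epsilon^{\iota}\,e(\langle\mathbf{h},s\rangle)\,e(lu),\qquad\iota\in\{0,1\},\ \mathbf{h}\in\ZZ^r,\ l\in\ZZ,
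\]
because the case $\Xi=1$ controls the error of a uniform approximation.

\emph{Truncation.} Let $K=\ell\sqrt{\log\ell}$. Let $\chi$ be the continuous piecewise linear function that equals $1$ on $[2/K,1/8]$ and $0$ outside $[1/K,1/4]$. Put
\[
v(\eps)=\frac{\chi(|\eps|)(\sgn\eps)^\iota}{|\eps|},\qquad Y_q(\alpha)=\sum_{p:\,\gcd(p,q)=1}v\big(q(q\alpha-p)\big).
\]
The set of $\alpha$ with $q\|q\alpha\|<2/K$ for some $q\le N^{t_1}$ has measure $O(\ell/K)=o(1)$. The terms with $|\eps_i|>1/8$ contribute $O(\ell)$. By Legendre's theorem, we may therefore replace the sum in the lemma by
\[
Y=\sum_{N^{t_0}<q\le N^{t_1}}e(q\langle\mathbf{h},\gamma\rangle)\,e(lNq\alpha)\,Y_q(\alpha).
\]
For each $\alpha$, only convergent denominators $q$ have $Y_q\neq0$, so $\sum_q|Y_q|=O(K\ell)$. Also
\[
\int_0^1Y_q=\frac{\varphi(q)}{q^2}\int v,\qquad\sum_q\int_0^1Y_q^2\le\sum_q\frac{2K}q=O(K\ell).
\]

\emph{The case $l\ne0$.} Suppose that $q<q'$ and $Y_qY_{q'}\ne0$ at some point. Then $1/(qq')\le1/(4q^2)+1/(4q'^2)$, which forces $q'\ge3q$. In $\int|Y|^2$, integrate each off-diagonal term by parts against $e(lN(q-q')\alpha)$. Since $\int_0^1|dY_q/d\alpha|=O(Kq)$, these terms total at most
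\[
\frac CN\sum_q\frac1q\int_0^1\Big|\frac{dY_q}{d\alpha}\Big|\sum_{q'}|Y_{q'}|\,d\alpha=O(N^{t_1-1}K^2\ell)=o(1).
\]
So $\int|Y|^2=O(K\ell)=o(\ell^2\log^2\ell)$, as required.

\emph{The case $l=0$.} We have $\int v=(2+o(1))\log\ell$ if $\iota=0$, and $\int v=0$ if $\iota=1$. By \eqref{eq:rho}, the mean of $Y/(\ell\log\ell)$ has the stated limit. It remains to show that the variance of $Y$ is $o(\ell^2\log^2\ell)$.

First take the pairs with $q\le q'\le\ell^{10}q$. For a given $\alpha$, each $q$ has $O(\log\ell)$ convergent denominators within a factor $\ell^{10}$ of it. By $2|Y_qY_{q'}|\le Y_q^2+Y_{q'}^2$, the covariances of these pairs total $O(K\ell\log\ell+\ell\log^3\ell)$, which is small enough.

For the other pairs we use the following bound for $1$-periodic functions $u$ and $\tilde u$:
\begin{equation}\label{eq:cov}
\big|\mathrm{Cov}\big(u(n\alpha),\tilde u(n'\alpha)\big)\big|\le\mathrm{V}(u)\,\|\tilde u\|_1\gcd(n,n')/n' .
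\end{equation}
To prove it, average over shifts of $\alpha$ by multiples of $1/n'$. These fix $\tilde u(n'\alpha)$ and turn $u(n\alpha)$ into a Riemann sum with $n'/\gcd(n,n')$ equally spaced points.

By M\"obius inversion, $Y_q(\alpha)=\sum_{j\mid q}\mu(j)\,u_{q,j}(q\alpha/j)$, where $u_{q,j}(y)=\sum_{p\in\ZZ}v(qj(y-p))$. We have $\mathrm{V}(u_{q,j})=O(K)$ and $\|u_{q,j}\|_1=O(K/(qj))$. With $\mathrm{d}(\cdot)$ the number of divisors, \eqref{eq:cov} gives
\[
|\mathrm{Cov}(Y_q,Y_{q'})|\le CK^2\,\mathrm{d}(q)\,\mathrm{d}(q')\gcd(q,q')/q'^2 .
\]
Write $q=jn$ and $q'=jn'$ with $j=\gcd(q,q')$. The sum over $q'>\ell^{10}q$ is at most
\[
CK^2\sum_{j\le N^{t_1}}\frac{\mathrm{d}(j)^2}{j}\sum_{n'\le N^{t_1}}\frac{\mathrm{d}(n')}{n'^2}\sum_{n<n'/\ell^{10}}\mathrm{d}(n)=O(K^2\ell^{4+2+1-10})=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal{A}$ be the set of $\alpha$ with $q\|q\alpha\|\ge c_0/\log^2(2q)$ for all $q$. Its complement has measure $O(c_0)$, so it suffices to work on $\mathcal{A}$ for each fixed $c_0>0$. There $\Omega(n)=O(\log^3(2n))$. The constants in the proof of Theorem~\ref{thm:red} depend on $\alpha$ only through the Diophantine bound and the rate of equidistribution. By \eqref{eq:dk}, they are uniform on $\mathcal{A}$. All estimates below are uniform in $x\in\TT$ and $\alpha\in\mathcal{A}$.

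Put $N=\lfloor\log\beta/I\rfloor$ and $\ell=\log N$. Let $b$ be either $b_{d_\beta}(x)$ or $\log\beta$, and set
\[
\sigma=\sigma(b),\qquad F(x)=-\Expect^x\Psi_\sigma(x).
\]
By \eqref{eq:wald}, \eqref{eq:free} and \eqref{eq:dk}, $|b-IN|\le N^{o(1)}$ for both choices. We show that, for both choices, $\sup F$ and $\log\int e^F$ equal $(\kappa+o(1))\ell\log\ell$ in measure. Then \eqref{eq:main} follows for $D_P$ and $D_L$ from Theorem~\ref{thm:red} and \eqref{eq:free}. For $\tau_c$ it follows from
\[
D_P(\beta)\le\CADD(\tau_c)\le\WADD(\tau_c)\le\sup_xm(x,\log\beta)=(\log\beta+\sup F)/I+O(1).
\]

\emph{Step 1: the law of $\sigma$.} Since $e^{-\Lambda_n}$ is a $\Prob^x$-martingale, the walk falls by $\log N$ after time $\sigma$ with probability at most $1/N$. So
\[
\Prob^x(\Lambda_n\ge b)\le\Prob^x(\sigma\le n)\le\Prob^x(\Lambda_n\ge b-\log N)+1/N .
\]
Let $s_x^2$ be the variance of $\Lambda_N$, which has order $N$. For $|n-N|\le\sqrt N\log N$, the mean of $\Lambda_n-b$ is $I(n-N)+O(N^{o(1)})$, and its variance is $s_x^2+O(\sqrt N\log N)$. With $\Phi$ the standard normal distribution function, the Berry--Esseen theorem gives
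\[
\big|\Prob^x(\sigma\le n)-\Phi\big(I(n-N)/s_x\big)\big|\le N^{-1/2+o(1)}.
\]
By the maximal form of Bernstein's inequality, these differences sum to $o(1)$ over the remaining $n$. Hence $\sigma$ is within Wasserstein-1 distance $N^{o(1)}$ of $\mathcal{N}(N,s_x^2/I^2)$. The same inequality gives $\Expect^x[\sigma;\sigma>2N]=O(e^{-cN})$.

\emph{Step 2: separation of scales.} Fix a small $\eta>0$. Write $k-I=-\sum_j\delta_jB_1(\cdot-\gamma_j)+k_0$, where $k_0$ is Lipschitz on $\TT$ with mean zero. There is a mean-zero trigonometric polynomial whose difference from $k_0$ has total variation at most $\eta$. The polynomial has bounded orbit sums. By \eqref{eq:dk}, the orbit sums of $k_0$ of length at most $2N$ are therefore bounded by $\eta\Omega(2N)+C_\eta$. Writing $G_i=G_{q_i\gamma}$, Lemma~\ref{lem:ost} gives
\begin{equation}\label{eq:F}
F(x)=\sum_{q_i\le2N}\frac{\Expect^xG_i(q_ix+\sigma\theta_i)-G_i(q_ix)}{\eps_i}+O\big(\eta\Omega(2N)+\ell+C_\eta\big).
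\end{equation}
The functions $G_i$ have mean zero and are uniformly Lipschitz.

Call $i$ \emph{fast} if $N^\eta<q_i\le N^{1/2-\eta}$. Then $|\theta_i|\le N^{-\eta}$ and $|\theta_i|\sqrt N\to\infty$. By Step 1, $\sigma\theta_i$ is asymptotically uniform modulo $1$, so the expectation in \eqref{eq:F} is $o(1)$. For such $i$ put
\[
L_i(y)=-\sgn(\eps_i)\,G_i(y).
\]
Call $i$ \emph{slow} if $N^{1/2+\eta}<q_i\le N^{1-\eta}$. Then $|\theta_i|\,\Expect^x|\sigma-N|\to0$, so the expectation is $G_i(q_ix+N\theta_i)+o(1)$. For such $i$ put
\[
L_i(y)=\sgn(\eps_i)\,[G_i(y+N\theta_i)-G_i(y)].
\]
Now apply Lemma~\ref{lem:lln} with $\Xi=1$. Outside a set of $\alpha$ of measure $o(1)$, we have $\Omega(2N)=O(\ell\log\ell)$, and the indices that are neither fast nor slow contribute $O(\eta\,\ell\log\ell)$. Hence, outside that set,
\begin{equation}\label{eq:F2}
F(x)=\sum_{i\text{ fast or slow}}\frac{L_i(q_ix)}{|\eps_i|}+O(\eta\,\ell\log\ell).
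\end{equation}

\emph{Step 3: all scales can be unfavorable at once.} Go through the fast and slow indices in increasing order. At index $i$, move $x$ by at most $1/q_i$ so that $q_ix$ maximizes $L_i$. The later moves total at most $\sum_{j>i}1/q_j\le8|\theta_i|$. Also $1/N\le|\theta_i|$ for large $N$. So on an interval of length $1/N$ around the final point, each $q_ix$ is within $9|\eps_i|$ of a maximizer of $L_i$. On that interval, the sum in \eqref{eq:F2} is within $O(\ell)$ of its upper bound
\[
\Sigma=\sum_{i\text{ fast or slow}}\frac{\max L_i}{|\eps_i|}.
\]
Thus $\sup F$ and $\log\int e^F$ both equal $\Sigma+O(\eta\,\ell\log\ell)$.

In each of the two ranges, $\max L_i$ is a continuous function of $(\sgn\eps_i,q_i\gamma,N\theta_i)$. Its average over the sign and the last argument is the first term in the bracket of \eqref{eq:kappa} for fast indices. For slow indices it is the second term, since the two signs give the same integral under $u\mapsto-u$. Each range has $t_1-t_0=\frac12-2\eta$. Lemma~\ref{lem:lln} gives $\Sigma/(\ell\log\ell)\to(1-4\eta)\kappa$ in measure. Letting $\eta\to0$ proves \eqref{eq:main}.

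\emph{Step 4: the constant.} We claim that
\begin{equation}\label{eq:orth}
\int B_2(s_j-s_{j'})\,\rho(ds)=0\qquad(j\ne j').
\end{equation}
If $\gamma_j-\gamma_{j'}$ is irrational, then $s_j-s_{j'}$ is uniform on $\TT$ under every $\rho_n$. Otherwise let $q\ge2$ be its denominator. Under $\rho_n$, the difference is uniform on a cyclic group of order $q/\gcd(n,q)$, where $B_2$ has mean $\gcd(n,q)^2/(6q^2)$. Now \eqref{eq:orth} follows from
\[
\sum_n\mu(n)\frac{\gcd(n,q)^2}{n^2}=\prod_{p\text{ prime}}\Big(1-\frac{\gcd(p,q)^2}{p^2}\Big)=0 .
\]

Since $\int_0^1B_1(y-u)B_1(y-u')\,dy=\frac12B_2(u-u')$, \eqref{eq:orth} gives $\iint G_s'(y)^2\,dy\,\rho(ds)=\frac1{12}\sum_j\delta_j^2$. So $G_s$ is nonconstant with positive $\rho$-probability exactly when some $\delta_j\ne0$. This proves statement 1.

For two opposite jumps, $G_s'$ is $\pm\delta$ times the centered indicator of an arc, whose length $t$ is the difference of the two corresponding coordinates of $s$. The first term in the bracket of \eqref{eq:kappa} is $|\delta|t(1-t)/2$. The second is $|\delta|\int_0^1(\min(t,u)-tu)\,du=|\delta|t(1-t)/2$. By \eqref{eq:orth}, $t(1-t)=\frac16-B_2(t)$ has mean $\frac16$. Hence $\kappa=|\delta|/\pi^2$.

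For one jump, the two terms are $|\delta|/16$ and $\frac{|\delta|}2\int_0^1u(1-u)\,du=|\delta|/12$. Hence $\kappa=7|\delta|/(8\pi^2)$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:thr} and Corollary~\ref{cor:ipid}}

\begin{proof}[Proof of Theorem~\ref{thm:thr}]
Suppose that $D_{\rm thr}(\beta)-D_L(\beta)$ is bounded above along a sequence $\beta\to\infty$. A truncated threshold rule is again a threshold rule. So along this sequence there are bounded threshold rules $\tau$ with $\Expect_\infty\tau\ge\beta/2$ and $\CADD(\tau)\le d+C$, where $d=d_\beta$. Let $h_d=e^{-b_d}/H(d)$, a probability density on $\TT$. We construct a solution of \eqref{eq:cob} from a limit of these densities.

\emph{Step 1.} We show that, uniformly in $x$,
\begin{equation}\label{eq:conf}
h_d(x+\alpha)=e^{k(x+\alpha)-I+o(1)}\,h_d(x).
\end{equation}
Fix $y>0$ and integers $J$ and $n$. The function $u(t)=m(x+n\alpha,t+y)-m(x+n\alpha,t)$ is bounded by $C(1+y)$. By \eqref{eq:markov}, as $b\to\infty$,
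\[
m(x,b+jy+y)-m(x,b+jy)=\Expect^xu(b+jy-\Lambda_n)+o(1),\qquad0\le j<J .
\]
The variable $\Lambda_n$ is normal with variance of order $n$, so these $J$ expectations differ by $O_{J,y}(n^{-1/2})$. By \eqref{eq:incr}, the left sides have average $y/I+O(\eta y+C_\eta/J)$. Let $b$, then $n$, then $J$ tend to infinity. We find that $m(x,b+y)-m(x,b)\to y/I$, uniformly in $x$. By monotonicity, the convergence is locally uniform in $y$.

It follows that $m(x,b_d(x))=d+o(1)$. Moreover, \eqref{eq:markov} with $n=1$ and dominated convergence give $m(x+\alpha,b)=m(x,b)+(k(x+\alpha)-I)/I+o(1)$. Hence $b_d(x+\alpha)=b_d(x)-(k(x+\alpha)-I)+o(1)$, which is \eqref{eq:conf}.

\emph{Step 2.} We show that there is $C_1$ such that, for every fixed $J$,
\begin{equation}\label{eq:max}
\limsup_{\beta\to\infty}\int_\TT\max_{0\le j\le J}h_d(x-j\alpha)\,dx\le C_1 .
\end{equation}
The idea is that a threshold rule forgets which of several nearby times was the change point.

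For each $\nu$, let $\nu'$ minimize $b_j$ over $\max(1,\nu-J)\le j\le\nu$, and put $\tilde b_\nu=b_{\nu'}$. A sliding minimum inherits the bounds of Lemma~\ref{lem:reg}(a) and (b), with the same constants. Let $A$ and $w_\nu$ be as in Lemma~\ref{lem:mix} for the sequence $\tilde b$. By the proof of Lemma~\ref{lem:reg}(c), the integral in \eqref{eq:max} is at most $CA+o(1)$. So it suffices to prove the following: if $\Gamma>0$ is fixed and $\log A\ge\Gamma$ along a subsequence, then $\Gamma\le C$, with $C$ independent of $J$.

Draw $\nu$ with probabilities $w_\nu$. Let $\mathsf{M}$ be the joint law when the data then follow $\bar\Prob_\nu$, and $\mathsf{M}'$ the joint law when they follow $\bar\Prob_{\nu'}$. Lemma~\ref{lem:mix} gives
\begin{equation}\label{eq:t1}
\mathsf{M}(\Lambda_{\nu,\tau}\le b_{\nu'}+\Gamma-z)\le Ce^{-z/4}.
\end{equation}
We have $w_{\nu'}\ge w_\nu$, since $S_{\nu'}\ge S_\nu$ and $\tilde b_{\nu'}\le\tilde b_\nu$. Each $\nu'$ arises from at most $J+1$ values of $\nu$, and $\tilde b_{\nu'}\ge b_{\nu'}-C_J$. So Lemma~\ref{lem:mix} also gives
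\begin{equation}\label{eq:t2}
\mathsf{M}'(\Lambda_{\nu',\tau}\le b_{\nu'}+\Gamma-z)\le C_Je^{-z/4}.
\end{equation}
We must remove the dependence on $J$ from \eqref{eq:t2}.

The event $\{\tau\ge\nu\}$ is decreasing in the independent variables $Z_1,\dots,Z_{\nu-1}$, and $W_{\nu-1}$ is increasing in them. By Harris's inequality \cite{harris}, an increasing and a decreasing event are negatively correlated. With the martingale maximal inequality, this gives $\bar\Prob_\nu(W_{\nu-1}>z)\le\Prob_\infty(W_{\nu-1}>z)\le e^{-z}$. Also $\bar\Prob_\nu(\inf_n\Lambda_{\nu,n}<-z)\le e^{-z}$. Therefore $W_n\ge\Lambda_{\nu,n}$ for $n\ge\nu$, and
\begin{equation}\label{eq:t3}
\bar\Prob_\nu\Big(\sup_{n\ge\nu}(W_n-\Lambda_{\nu,n})>z\Big)\le2e^{-z}.
\end{equation}

Continue the recursion for $W$ past the alarm, and fix integers $n_1<n_2$. Under both $\bar\Prob_\nu$ and $\bar\Prob_{\nu'}$, the variable $W_{\nu+n_1}$ is tight, uniformly in $\nu$ and $\beta$. By Lemma~\ref{lem:pass}(a), except with probability $O(e^{-cn_1})$, the statistic stays positive from time $\nu+n_1$ on. In that case
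\[
W_{\nu+n_2}=W_{\nu+n_1}+\Lambda_{\nu+n_1+1,\nu+n_2}.
\]
The last term is an independent normal variable with the same law under both measures, and its variance grows with $n_2$. So, by taking $n_1$ and then $n_2$ large, the two laws of $W_{\nu+n_2}$ can be made arbitrarily close in total variation, uniformly in $\nu$ and $\beta$.

Since $b_{\nu'}\to\infty$ uniformly, \eqref{eq:t1} and \eqref{eq:t2} show that $\{\tau\le\nu+n_2\}$ has probability $o(1)$ under both $\mathsf{M}$ and $\mathsf{M}'$. Off this event, $W_\tau$ is determined by $\nu$, $W_{\nu+n_2}$ and the later observations, because $\tau$ is a threshold rule. Hence the laws of $W_\tau-b_{\nu'}$ under $\mathsf{M}$ and $\mathsf{M}'$ differ by $o(1)$ in total variation. With \eqref{eq:t1} and \eqref{eq:t3}, this yields
\[
\mathsf{M}'(\Lambda_{\nu',\tau}\le b_{\nu'}+\Gamma-z)\le Ce^{-z/8}+o(1),
\]
with $C$ independent of $J$. The bound \eqref{eq:t2} supplies uniform integrability. So the $\mathsf{M}'$-mean of $(b_{\nu'}+\Gamma-\Lambda_{\nu',\tau})^+$ is at most $C+o(1)$. Lemma~\ref{lem:pass}(c) and \eqref{eq:incr} give
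\[
d+C\ge\CADD(\tau)\ge\inf_xm(x,b_d(x)+\Gamma)-C-o(1)\ge d+c\Gamma-C-o(1).
\]
Thus $\Gamma\le C$, and \eqref{eq:max} is proved.

\emph{Step 3.} Pass to a subsequence along which, for each $J$, the measures $\max_{0\le j\le J}h_d(x-j\alpha)\,dx$ converge weakly to a measure $\mathfrak{m}_J$. These measures increase with $J$ and have mass at most $C_1$. The translate of $\mathfrak{m}_J$ by $\alpha$ is at most $\mathfrak{m}_{J+1}$. So their limit is a finite measure that dominates its own translate, and is therefore invariant. Since $\alpha$ is irrational, it is a multiple of Lebesgue measure.

Consequently the probability measure $\mathfrak{m}_0$ has a density $h$. The discontinuities of $k$ form a null set, so \eqref{eq:conf} passes to the limit:
\[
h(x+\alpha)=e^{k(x+\alpha)-I}h(x)\quad\text{almost everywhere}.
\]
The set $\{h>0\}$ is invariant and has positive measure, so it has full measure. Then $\psi=\log h$ solves \eqref{eq:cob}. This proves the first assertion.

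\emph{Two batches.} After a rotation, $k(x)-I=\delta(\mathbf{1}_{[0,\lambda)}(x)-\lambda)=\delta(B_1(x-\lambda)-B_1(x))$. We use two classical observations \cite{hecke,petersen}. If $\psi$ solves \eqref{eq:cob}, then $u=e(\psi/\delta)$ satisfies $u(x-\alpha)=e(\lambda)u(x)$. Comparing a nonzero Fourier coefficient on the two sides gives $\lambda\in\alpha\ZZ+\ZZ$. Conversely, for such $\lambda$ the sums $\Psi_n$ telescope and are bounded. Then \eqref{eq:wald}, \eqref{eq:free} and Theorem~\ref{thm:red} give the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ipid}]
Give each pair half of the circle. Take a Diophantine $\alpha$ and an $x_0$ whose orbit avoids the two breakpoints. Let $\tau_d^*$ be the rule of Theorem~\ref{thm:red} for the constraint $2\beta$, and put $\bar d=\sup_xm(x,b_d(x))$. By \eqref{eq:bd}, $d_{2\beta}-d_{\beta/2}=O(1)$. By Theorem~\ref{thm:thr}, we can therefore fix $\beta$ so that $D_{\rm thr}(\beta/2)\ge\bar d+M+1$ in this model.

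Form an i.p.i.d. model by repeating the first $T$ pairs of densities, and repeat the levels $b_1,\dots,b_T$ in the same way. Let $T\to\infty$ along the convergent denominators of $\alpha$. The two models then agree up to a time $T+T'$, with $T'\to\infty$. Both pairs have positive divergence, so the passage times have exponential tails, uniformly in the arrangement of the pairs. For large $T$, the periodic version of \eqref{eq:alg} thus has Lorden delay at most $\bar d+1$. Its mean time to false alarm is at least $\Expect_\infty\min(\tau^*_d,T)\ge\beta$. Hence $D_L(\beta)\le\bar d+1$ in the periodic model.

Suppose that a threshold rule $\tau$ in the periodic model has $\Expect_\infty\tau\ge\beta$ and $\CADD(\tau)<\bar d+M+1$. Put $n=\lceil2(\bar d+M+1)\rceil$. By Markov's inequality and a change of measure over $n$ samples, $\Prob_\infty(\tau<\nu+n\mid\tau\ge\nu)$ is bounded below by a positive number that does not depend on $\nu$, $T$ or $\tau$. So $\Expect_\infty\min(\tau,T)\ge\beta/2$ for large $T$. But $\min(\tau,T)$ is then a threshold rule for the original model with Pollak delay below $\bar d+M+1$. This contradicts the choice of $\beta$.
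\end{proof}

\end{document}
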